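# Definability of Epistemic Modalities Is Undecidable for Two Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** New epistemic modalities are routinely compared with old ones by asking which can be defined through which. This paper shows that, with two or more agents, no algorithm can make such comparisons. For every fixed non-Boolean formula of the logic of comprehension and knowledge, it is undecidable whether the formula is definable through Boolean connectives and a given finite set of unary modalities. With one agent the problem is decidable. The same construction shows that expressive completeness is undecidable for every normal modal logic contained in KTB, including the basic logic K.

## Introduction

The vocabulary of an epistemic logic determines what can be said in it about an agent's mind. Suppose that an examiner evaluates a student $a$ on a sentence $p$. She might report that the student *knows* it, $\mathsf K_ap$, or that he *comprehends* it, $\mathsf C_ap$. Naumov and Ros (2021) formalized comprehension and proved that neither report can be expressed through the other.

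The examiner might also report that $p$ is an *open question* for the student:
$$\mathsf O_ap=\mathsf C_ap\wedge\neg\mathsf K_ap\wedge\neg\mathsf K_a\neg p.$$
Once this report is available, either of the first two can be dropped:
$$\mathsf K_ap\equiv p\wedge\mathsf C_ap\wedge\neg\mathsf O_ap,\qquad \mathsf C_ap\equiv\mathsf O_ap\vee\mathsf K_ap\vee\mathsf K_a\neg p.$$

Questions of this kind accompany most proposals of a new modality. They are usually answered one at a time, by finding either a definition or a pair of small models that rules out all definitions. One would like a procedure that always finds one or the other.

This paper shows that such a procedure exists only for a single agent. Below, a *modality* is a formula in one variable, Boolean connectives are always available, and the set of agents is finite. With at least two agents, each of the following is undecidable:

- whether a given finite set of modalities defines $\tau$, where $\tau$ is *any* fixed formula not equivalent to a Boolean one (Theorem 2);
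- whether a given finite set of modalities, together with knowledge, defines comprehension (Theorem 3);
- whether one particular finite set of modalities defines a given modality (Theorem 4).

It follows that some undefinability facts cannot be proved with finite models (Theorem 5). The construction also applies to the standard multi-agent logics of knowledge and belief and to the basic modal logic K (Theorem 6).

The next sections recall the semantics, review earlier work, and settle the one-agent case. I then build a set of modalities from two words of a finitely presented monoid. The set is expressively complete if the words are equal, and it fails to define $\tau$ otherwise.

## Epistemic Models with Meanings

Fix a finite set of agents $\mathcal A$. Definitions 1 and 2 are due to Naumov and Ros (2021).

**Definition 1.** A *model* consists of a set $W$ of states, an equivalence relation $\sim_i$ on $W$ for each $i\in\mathcal A$, a set of meanings $M_w$ for each state $w$, and a set $\pi_w(p)\subseteq M_w$ for each state $w$ and variable $p$.

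A *point* is a pair $(w,m)$ with $m\in M_w$. States without meanings affect no truth value, so I discard them. A state with one meaning is identified with its point. A model is *finite* if it has finitely many points.

Two points are *neighbors* if their states are indistinguishable to some agent. In particular, each point is its own neighbor. *Distance* is measured in the resulting graph.

## Syntax, Semantics, and Definability

Formulae are generated by
$$\varphi:=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_i\varphi\mid\mathsf C_i\varphi.$$
Other Boolean connectives, including exclusive or $\oplus$, are abbreviations. I call $\mathsf K_i$ and $\mathsf C_i$ the *primitive operators*.

**Definition 2.** Variable $p$ is true at $(w,m)$ if $m\in\pi_w(p)$. Boolean connectives are classical. Formula $\mathsf K_i\varphi$ is true at $(w,m)$ if $\varphi$ is true at all points of all states $w'\sim_iw$. Formula $\mathsf C_i\varphi$ is true at $(w,m)$ if, for each $w'\sim_iw$, formula $\varphi$ has the same value at all points of $w'$.

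The *truth set* of a formula is the set of points where it is true. Two formulae are *equivalent* if their truth sets agree in all models. A formula is *non-Boolean* if it is not equivalent to any formula without primitive operators. Put
$$\Diamond\varphi=\varphi\vee\bigvee_{i\in\mathcal A}\neg\mathsf K_i\neg\varphi,\qquad\Box\varphi=\neg\Diamond\neg\varphi.$$
Thus, $\Diamond^k\varphi$ says that $\varphi$ holds somewhere within distance $k$.

I use the following *locality* property, proved by induction on $k$. Suppose that a formula is built from $\psi_1,\dots,\psi_n$ with Boolean connectives and at most $k$ nested primitive operators. Then its value at $x$ depends only on the submodel within distance $k$ of $x$ and on the values of $\psi_1,\dots,\psi_n$ there.

**Definition 3.** A *modality* is a formula $\delta$ whose only variable is $p$. By $\delta[\varphi]$ I denote the result of substituting $\varphi$ for all occurrences of $p$. For a set $\Omega$ of modalities, $\Phi(\Omega)$ is the least set that contains all variables and is closed under $\neg$, $\to$, and $\varphi\mapsto\delta[\varphi]$ for each $\delta\in\Omega$. A formula is *definable through $\Omega$* if it is equivalent to a member of $\Phi(\Omega)$. Set $\Omega$ is *expressively complete* if all formulae are definable through it.

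The truth set of $\delta[\varphi]$ depends only on the truth set of $\varphi$. So each modality acts on the sets of points of a model. Call a family of such sets *$\Omega$-closed* if it is closed under Boolean operations and all modalities in $\Omega$. Induction on formulae gives the next lemma.

**Lemma 1.** *If an $\Omega$-closed family contains the truth sets of all variables, then it contains the truth set of every formula definable through $\Omega$.* ∎

For example, take the disjoint union of two one-state models. The first has one meaning, under which $p$ is true. The second has two meanings, and $p$ is true under exactly one. Modality $\mathsf O_ap$ maps every set to $\varnothing$, so the four Boolean combinations of the truth set of $p$ form a closed family. Both $\mathsf K_ap$ and $\mathsf C_ap$ separate the two points where $p$ is true. Hence $\mathsf O_ap$ alone defines neither.

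## Literature Review

Post (1941) classified the sets of Boolean functions closed under composition. Bezhanishvili et al. (2026) survey the modal counterpart of his work, developed by Kuznetsov and Ratsa. They discuss the *containment problem*, which asks whether each formula in one finite set is a composition of formulae from another. They report its undecidability for S4 and GL, due to Ratsa and to Ratsa and Rusu, and its decidability for S5.

Those undecidability results concern a transitive modality and take both sets as input. In Theorem 2 the target is fixed and arbitrary, in the manner of Rice's (1953) theorem. I am not aware of an earlier solution of the containment problem or the expressive completeness problem for K or for multi-agent S5. Theorem 6 settles both.

In epistemic logic, definability has been studied for particular operators, such as knowing whether (Fan, Wang, and van Ditmarsch 2015). Ding and Yang (2026) develop a general theory of compound modalities. Lemma 1 is the principle behind the truth set algebra method of Knight et al. (2022). Theorem 1 applies the usual argument for locally tabular logics.

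Encoding word problems by modal axioms is a standard technique (Kracht 1999). Lemma 5 uses it in a local form, in which finitely many substitution instances imply a word identity at a single point. Pawlowski (2026) uses that form for unification in K. Tagging vertices by paths of different lengths goes back to Frucht (1939).

Two further obstacles have to be overcome here. Modalities can be applied to arbitrary arguments, and epistemic models have no nontrivial variable-free formulae. The encoded structure must therefore be recoverable from *every* nontrivial argument that can arise. In addition, a single argument has to carry both this structure and the data on which it operates.

## Definability with One Agent

Let $\mathcal A=\{a\}$ and let $P$ be a finite set of variables. A *valuation* is a subset of $P$. Define a finite model $\mathcal U_P$ whose states are the pairs $(\mathcal S,S)$, where $\mathcal S$ is a family of nonempty sets of valuations and $S\in\mathcal S$. Two states are indistinguishable if their first components agree. The meanings of $(\mathcal S,S)$ are the valuations in $S$, and a variable is true under the valuations that contain it.

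**Lemma 2.** *Two formulae with variables in $P$ are equivalent if they have the same truth set in $\mathcal U_P$.*

*Proof.* In an arbitrary model, let $\nu(w,m)$ be the set of variables from $P$ true at $(w,m)$. Put $S(w)=\{\nu(w,m)\mid m\in M_w\}$ and $\mathcal S(w)=\{S(w')\mid w'\sim_aw\}$. Send $(w,m)$ to $((\mathcal S(w),S(w)),\nu(w,m))$. This map takes each indistinguishability class onto a class and the points of each state onto the points of a state. By induction, it preserves the values of all formulae with variables in $P$. ∎

**Theorem 1.** *With one agent, it is decidable whether a given formula $\tau$ is definable through a given finite set $\Omega$ of modalities.*

*Proof.* Let $P$ be the set of variables of $\tau$. Any other variables can be removed from a definition of $\tau$ by substitution. Compute the least $\Omega$-closed family in $\mathcal U_P$ that contains the truth sets of the variables in $P$. By Lemma 2, $\tau$ is definable exactly when its truth set belongs to this family. ∎

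## Modalities of a Word Problem

From now on, $\mathcal A$ contains distinct agents $a$ and $b$.

I rely on one published result: the unsolvability of the word problem (Markov 1947; Post 1947), in the form obtained by applying Post's construction to a universal Turing machine. *There are a finite alphabet $\Sigma$ and a finite set $E$ of pairs of nonempty words such that the congruence $\approx$ on $\Sigma^*$ generated by $E$ is $\Sigma^0_1$-complete.* That is, it is recursively enumerable and the halting problem many-one reduces to it. Fix $\Sigma$ and $E$, and let $\ell$ be the greatest length of a word occurring in $E$.

The construction has three parameters: an integer $d\ge1$, a set $\mathcal T$ of primitive operators, and a *seed* $\partial$. The seed is either the *border seed* $\Diamond p\wedge\Diamond\neg p$ or the *ambiguity seed* $\neg\mathsf C_ap$.

The *labels* are $hub$, $goal$, and the pairs $(e,j)$ with $e\in\Sigma$ and $j\in\{1,2,3\}$. Identify them with the integers $1,\dots,\kappa$. Put
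$$c=4d+14,\qquad n_t=t(c+1)+4,\qquad D=c+2n_\kappa+5\ell,\qquad\mathsf U\varphi=\Diamond^D\varphi.$$

### Reading the labels

In the intended model, label $t$ is marked by a dead-end path of length $n_t$. The following formulae find these paths by their distance from the seed. Write $at(k,\varphi)=\Diamond^k\varphi\wedge\neg\Diamond^{k-1}\varphi$, and define
$$
\begin{aligned}
Ball&=\Diamond^c\partial,\\
End_t&=\bigvee_{(t-1)(c+1)<k\le t(c+1)}\big(\neg\Diamond^{k-1}Ball\wedge\Box\Diamond^kBall\big),\\
L_t&=at(n_t,End_t),\\
H&=L_{hub},\\
F_j&=\bigvee_t at(n_t-j,End_t)\qquad(j=1,2).
\end{aligned}
$$
Each letter $e$ gives an operator that follows a labelled route:
$$\langle e\rangle\varphi=H\wedge\Diamond\big(L_{(e,1)}\wedge\Diamond(L_{(e,2)}\wedge\Diamond(L_{(e,3)}\wedge\Diamond(L_{(e,3)}\wedge\Diamond(H\wedge\varphi))))\big).$$
For a word $e_1\dots e_k$, put $\langle e_1\dots e_k\rangle\varphi=\langle e_1\rangle\dots\langle e_k\rangle\varphi$. The next formula says that $\varphi$ exposes a defect of the model:
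$$Fail(\varphi)=\bigvee_{e\in\Sigma}\big(\mathsf U\langle e\rangle\varphi\wedge\neg\mathsf U(H\wedge\varphi)\big)\ \vee\bigvee_{(l,r)\in E}\mathsf U\big(\langle l\rangle\varphi\oplus\langle r\rangle\varphi\big).$$

### Packing two arguments into one

Formula $\langle e\rangle\varphi$ depends on $\varphi$ and, through the labels, on $p$. To pass both to a unary modality, define
$$
\begin{aligned}
Base&=\neg H\wedge\big(F_1\vee(p\wedge\neg F_2)\big),\\
Pack(\varphi)&=Base\vee(H\wedge\varphi),\\
Near&=\Diamond(H\vee F_1\vee F_2).
\end{aligned}
$$
For the border seed, let
$$\partial^-=\Diamond Base\wedge\Diamond\neg(Base\vee H),\qquad\partial^+=\Diamond(Base\vee H)\wedge\Diamond\neg Base.$$
For the ambiguity seed, let $\partial^-=\partial^+=\partial[Base]$. The following formula will certify that packing leaves the labels unchanged:
$$Firm=(\Diamond^c\partial^+\to\Diamond^c\partial^-)\wedge\bigwedge_t\big(L_t[Base]\leftrightarrow L_t\big).$$

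### The lock

For each word $y$, define $\theta_y$ recursively, where $\varepsilon$ is the empty word:
$$\theta_\varepsilon=H\wedge L_{goal},\qquad\theta_{ey}=\Box^{2D}Firm\wedge\langle e\rangle\theta_y.$$
For words $u$ and $v$, put
$$Lock_{u,v}=\Box^{4D}Firm\wedge\mathsf U(\theta_u\oplus\theta_v).$$

**Definition 4.** Set $\Omega_0$ consists of the modalities
$$H,\quad\theta_\varepsilon,\quad Base,\quad Near,\quad Firm,\quad\mathsf Up,\quad\langle e\rangle p,\quad\mu p\wedge Near,\quad\mu p\wedge Fail(p)$$
for all $e\in\Sigma$ and $\mu\in\mathcal T$. Set $\Omega_{u,v}$ is
$$\Omega_0\cup\{\mu p\wedge\neg Lock_{u,v}\mid\mu\in\mathcal T\}.$$

Set $\Omega_{u,v}$ is finite and computable from $u$ and $v$. It supplies $\mu p$ directly wherever the lock is false. The question is whether $\mu p$ can be recovered where the lock is true.

## Definability for Equal Words

Call a formula *solid* if it is a Boolean combination of formulae of the form $\Diamond\psi$. Points of the same state have the same neighbors, so a solid formula is constant on each state. Formulae $H$ and $\theta_y$ are solid.

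**Lemma 3.** *Let $\varphi$ be solid and $\psi=Pack(\varphi)$. The following formulae are true at all points of all models:*

1. $\Box^{2D}Firm\to\big((\langle e\rangle p)[\psi]\leftrightarrow\langle e\rangle\varphi\big)$;
2. $\Box^{3D}Firm\to\big(Fail(p)[\psi]\leftrightarrow Fail(\varphi)\big)$;
3. $\neg Near\to(\mu\psi\leftrightarrow\mu p)$, *for each primitive operator $\mu$.*

*Proof.* First, I show that each of $\partial[\psi]$ and $\partial[Base]$ is implied by $\partial^-$ and implies $\partial^+$.

For the border seed this follows from monotonicity of $\Diamond$, because $Base$ implies $\psi$ and $\psi$ implies $Base\vee H$. For the ambiguity seed, consider any state. If $H$ is false there, then $\psi$ and $Base$ agree at all its points. If $H$ is true there, then $Base$ is false and $\psi$ agrees with the solid formula $\varphi$, so both are constant on the state. Hence $\mathsf C_a\psi$ is equivalent to $\mathsf C_aBase$.

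Consequently, $Ball[\psi]$ and $Ball[Base]$ agree wherever $Firm$ holds. Formula $L_t$ is built from $Ball$ with at most $2n_t\le D$ nested operators. By locality, $\Box^DFirm$ implies $L_t[\psi]\leftrightarrow L_t[Base]$. By the last conjunct of $Firm$, it therefore implies $L_t[\psi]\leftrightarrow L_t$. Since $Base$ implies $\neg H$, it also implies
$$(H[\psi]\wedge\psi)\leftrightarrow(H\wedge\varphi).$$

Formulae $\langle e\rangle\varphi$ and $Fail(\varphi)$ are built from the formulae $L_t$ and $H\wedge\varphi$ with at most $5\le D$ and $D+5\ell\le2D$ nested operators, respectively. Items 1 and 2 follow by locality.

Finally, $\psi$ agrees with $p$ wherever $H\vee F_1\vee F_2$ is false. This gives item 3, again by locality. ∎

**Lemma 4.** *Formulae $\theta_y$ and $Lock_{u,v}$ are definable through $\Omega_0$ for all words $y,u,v$.*

*Proof.* Each formula $\Box^{kD}Firm$ is definable from $Firm$ and $\mathsf Up$. Formula $\theta_\varepsilon$ belongs to $\Omega_0$. If $\theta_y$ is definable, then so is $Pack(\theta_y)$. By item 1 of Lemma 3, $\theta_{ey}$ is equivalent to $\Box^{2D}Firm\wedge(\langle e\rangle p)[Pack(\theta_y)]$. Induction on $y$ proves the first claim, and the second follows. ∎

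**Lemma 5.** *If $u\approx v$, then there is a finite set $Q$ of solid formulae, each definable through $\Omega_0$, such that $Lock_{u,v}$ implies $\bigvee_{\varphi\in Q}Fail(\varphi)$.*

*Proof.* Fix a sequence of words from $u$ to $v$ in which each step replaces one side of a pair from $E$ by the other. Let $Q$ consist of all $\theta_y$ and $\theta_y\oplus\theta_z$, where $y$ and $z$ are possibly empty suffixes of words in the sequence. These formulae are definable by Lemma 4.

Let $x$ satisfy $\Box^{4D}Firm$ and falsify $Fail(\varphi)$ for every $\varphi\in Q$. Write $y\simeq z$ if $\theta_y$ and $\theta_z$ agree at all points within distance $D$ of $x$. This is an equivalence relation. It suffices to prove $u\simeq v$, since then $Lock_{u,v}$ is false at $x$.

Consider one step, between words $slz$ and $srz$ with $(l,r)\in E$. Formula $\Box^{2D}Firm$ holds within distance $2D$ of $x$, and $5\ell\le D$. Hence, within distance $D$ of $x$, formula $\theta_{lz}$ agrees with $\langle l\rangle\theta_z$ and $\theta_{rz}$ agrees with $\langle r\rangle\theta_z$. As $Fail(\theta_z)$ is false at $x$, we obtain $lz\simeq rz$.

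Next, suppose that $y\simeq y'$ for two of the suffixes, and put $\varphi=\theta_y\oplus\theta_{y'}$. Both $\mathsf U(H\wedge\varphi)$ and $Fail(\varphi)$ are false at $x$. Thus $\mathsf U\langle e\rangle\varphi$ is false at $x$ for every letter $e$. Formula $\theta_{ey}\oplus\theta_{ey'}$ implies $\langle e\rangle\varphi$: a route witnessing the true one of $\theta_{ey},\theta_{ey'}$ must end where $\theta_y$ and $\theta_{y'}$ differ. Therefore $ey\simeq ey'$.

Adding the letters of $s$ one at a time gives $slz\simeq srz$. By transitivity, $u\simeq v$. ∎

**Lemma 6.** *If $u\approx v$ and $\mu\in\mathcal T$, then $\mu p\wedge Lock_{u,v}$ is definable through $\Omega_0$, and $\mu p$ is definable through $\Omega_{u,v}$.*

*Proof.* With $Q$ from Lemma 5, consider the formula
$$(\mu p\wedge Near)\vee\Big(\neg Near\wedge\bigvee_{\varphi\in Q}\big(\mu p\wedge Fail(p)\big)[Pack(\varphi)]\Big).\tag{1}$$
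It is definable through $\Omega_0$. Where $Near$ holds, it agrees with $\mu p$. Where $Lock_{u,v}\wedge\neg Near$ holds, items 2 and 3 of Lemma 3 reduce it to $\mu p\wedge\bigvee_{\varphi\in Q}Fail(\varphi)$, which agrees with $\mu p$ there by Lemma 5.

Hence $\mu p\wedge Lock_{u,v}$ is equivalent to the conjunction of (1) and $Lock_{u,v}$, which is definable by Lemma 4. Taking the disjunction with $\mu p\wedge\neg Lock_{u,v}$ proves the second claim. ∎

## Undefinability for Different Words

Throughout this section, $u\not\approx v$. Let $G$ be the monoid $\Sigma^*/{\approx}$, with identity $1$. Build a bipartite graph, whose vertices are divided into $a$-vertices and $b$-vertices, as follows.

1. Take an $a$-vertex $o$, labelled $hub$. Make each $g\in G$ a $b$-vertex and join it to $o$ by an edge $h_g$. Label the class $[u]$ of $u$ by $goal$.
2. For each $g\in G$ and $e\in\Sigma$, add a path of four edges from $g$ to $ge$, called an *$e$-path*. Its three new inner vertices are labelled $(e,1)$, $(e,2)$, $(e,3)$, in this order.
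3. To each vertex labelled $t$, attach a new path of $n_t$ edges, called a *$t$-tail*. Number its edges $1,\dots,n_t$, starting at the labelled vertex.

Vertex types alternate along all added paths.

The *skeleton* is the model whose states are the **edges** of this graph, each with one meaning. Two edges are indistinguishable to $a$ if they share their $a$-vertex, and to $b$ if they share their $b$-vertex. All other agents distinguish all edges.

An *extension* is obtained by adding any set of new states, possibly empty, subject to two conditions. First, a new state can be indistinguishable from a skeleton state only by joining the $a$-class of the edges at $o$. Second, every new point is within distance $2d+3$ of $h_1$.

The *center* of an extension consists of all points except the tail edges numbered 5 or higher. Each skeleton edge in the center is within distance 7 of $h_1$. So any two central points are within distance $c$, and any two points are within distance $D$. In particular, $\mathsf U\varphi$ is true everywhere if $\varphi$ is true somewhere.

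**Lemma 7.** *Suppose that, in an extension, the truth set of $\partial$ is a nonempty subset of the center. Then:*

1. *$L_t$ holds exactly at the non-tail points of the classes corresponding to vertices labelled $t$, and $F_j$ holds exactly at the tail edges numbered $j$;*
2. *the truth set of $\langle e\rangle\varphi$ is $\{h_g\mid\varphi\text{ is true at }h_{ge}\}$;*
3. *$Fail(\varphi)$ is false everywhere, for every $\varphi$.*

*Proof.* Formula $Ball$ holds throughout the center. Consider a $t$-tail, and let $k_0\in\{0,\dots,c\}$ be the distance from its edge 4 to the truth set of $\partial$. For $j\ge4$, its edge $j$ is at distance $j-4+k_0$ from that set. So $Ball$ is false on exactly the last
$$n_t-(c+4-k_0)=(t-1)(c+1)+1+k_0$$
edges of this tail. This number lies in the range of the disjunction defining $End_t$, and in the range for no other label.

The disjunct with index $k$ holds at the points that are at distance exactly $k$ from $Ball$ and have no neighbor farther away. These are the last edges of the tails having exactly $k$ edges outside $Ball$. Thus $End_t$ holds exactly at the last edges of $t$-tails. Counting back along the tails gives item 1.

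For item 2, note that $L_{(e,j)}$ holds exactly at edges $j$ and $j+1$ of the $e$-paths. A point satisfying $H$ has a neighbor satisfying $L_{(e,1)}$ only if it is some $h_g$. That neighbor is then the first edge of the $e$-path leaving $g$. The next two steps of the route are forced onto the second and third edges of this path. The fourth step reaches its third or fourth edge. Only the fourth edge has a neighbor satisfying $H$, and that neighbor is $h_{ge}$.

By item 2, if $\langle e\rangle\varphi$ is true somewhere, then so is $H\wedge\varphi$. Also, $\langle l\rangle\varphi$ and $\langle r\rangle\varphi$ have the same truth set for $(l,r)\in E$, because $gl=gr$ in $G$. This proves item 3. ∎

Let $N$ be the truth set that $Near$ has under the hypothesis of Lemma 7. It depends only on the extension and contains no tail edge numbered 4 or higher.

Call a set $R$ of points *revealing* if, when $p$ has truth set $R$, the hypothesis of Lemma 7 holds and $Firm$ is true everywhere.

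**Lemma 8.** *If $R$ is revealing, then $Lock_{u,v}$ maps $R$ to the set of all points. Each modality in $\Omega_{u,v}$ maps $R$ to a set that agrees outside $N$ with $\varnothing$, with $R$, or with the set of all points.*

*Proof.* By Lemma 7, the truth set of $\theta_y$ is $\{h_g\mid gy=[u]\}$. So $h_1$ satisfies $\theta_u$ but not $\theta_v$, and $Lock_{u,v}$ is true everywhere.

Hence $\mu p\wedge\neg Lock_{u,v}$ has empty truth set. So does $\mu p\wedge Fail(p)$, by item 3 of Lemma 7. The truth sets of $H$, $\theta_\varepsilon$, $Near$, $\langle e\rangle p$, and $\mu p\wedge Near$ lie in $N$. Formulae $Firm$ and $\mathsf Up$ are constant. Formula $Base$ agrees with $p$ outside $N$. ∎

**Lemma 9.** *Use the border seed. In any extension, let $Z$ be a set of points that is disjoint from $N$ and contains all tail edges numbered 4 or higher. Let $\mathcal B_Z$ be the family of sets that either contain $Z$ or are disjoint from it. Then every member of $\mathcal B_Z$, other than $\varnothing$ and the set of all points, is revealing. Moreover, $\mathcal B_Z$ is $\Omega_{u,v}$-closed.*

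*Proof.* Let $p$ have a truth set $R\in\mathcal B_Z$ other than the two trivial ones. The extension is connected, so $\partial$ is true somewhere. It is false outside the center, because all neighbors of a noncentral point lie in $Z$. Thus Lemma 7 applies.

Formula $Base$ agrees with $p$ on $Z$. It is true at edge 1 and false at edge 2 of every tail. Its truth set is therefore another nontrivial member of $\mathcal B_Z$, to which Lemma 7 also applies. Hence $L_t[Base]$ and $L_t$ have the same truth set.

Formula $\partial^-$ holds at edge 2 of every tail, so $\Diamond^c\partial^-$ holds throughout the center. Now let $x$ be noncentral, and let $x'$ be a point within distance $c$ of $x$ that satisfies $\partial^+$. If $x'$ is an edge of the same tail numbered 2 or higher, then no neighbor of $x'$ satisfies $H$, so $x'$ satisfies $\partial^-$. Otherwise, a shortest path from $x$ to $x'$ passes through edge 2 of that tail. In both cases $x$ satisfies $\Diamond^c\partial^-$. Therefore $Firm$ is true everywhere, and $R$ is revealing.

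Family $\mathcal B_Z$ is closed under Boolean operations. By Lemma 8, it contains the images of its nontrivial members under $\Omega_{u,v}$. By induction on formulae, every modality maps the two trivial sets to trivial sets. ∎

**Lemma 10.** *Use the border seed. No non-Boolean formula $\tau$ with at most $d$ nested primitive operators is definable through $\Omega_{u,v}$.*

*Proof.* There are two points that agree on the variables of $\tau$ and disagree on $\tau$. Otherwise, the value of $\tau$ would be a Boolean function of its variables. By taking a disjoint union, assume that these points $(w_0,m_0)$ and $(w_1,m_1)$ belong to one model. By locality, assume that every state is within distance $d$ of $w_0$ or $w_1$.

On $J=\{0,\dots,d+2\}$, let $j$ and $j+1$ be indistinguishable to $a$ when $d-j$ is odd, and to $b$ when $d-j$ is even. No other distinct elements of $J$ are indistinguishable. Form the product model with states $(w,j)$, in which $(w,j)\sim_i(w',j')$ if $w\sim_iw'$ and $j\sim_ij'$. Give $(w,j)$ the meanings and the valuation of $w$.

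The $i$-class of $(w,j)$ projects onto the $i$-class of $w$. By induction, the projection preserves the values of all formulae. So $\tau$ separates the points
$$x_0=((w_0,0),m_0)\quad\text{and}\quad x_1=((w_1,0),m_1).$$

Add the product model to the skeleton, merging the $a$-classes of $(w_0,d+2)$ and $(w_1,d+2)$ with the class at $o$. Every new point reaches $h_1$ in at most $d+(d+2)+1$ steps, so this is an extension. The merged new states have $j\ge d+1$ and are therefore at distance greater than $d$ from $x_0$ and $x_1$. By locality, $\tau$ still separates $x_0$ and $x_1$. Since $d\ge1$, neither point lies in $N$.

Let $Z$ consist of $x_0$, $x_1$, and all tail edges numbered 4 or higher. On the skeleton, give each variable of $\tau$ the value that it has at $x_0$. Make all other variables false everywhere. Then the truth sets of all variables belong to $\mathcal B_Z$, while that of $\tau$ does not. Apply Lemmas 9 and 1. ∎

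**Lemma 11.** *Use the ambiguity seed, $d=1$, and $\mathcal T=\{\mathsf C_a\}$. Then $\mathsf C_ap$ is not definable through $\Omega_{u,v}\cup\{\mathsf K_ip\mid i\in\mathcal A\}$.*

*Proof.* Add six states $f_1,f_2,f_3,w_0,w_1,w_2$ to the skeleton. State $w_0$ has meanings 1 and 2, and the others have one meaning each. Take the least equivalence relations extending those of the skeleton such that
$$h_1\sim_af_1\sim_bf_2\sim_af_3\sim_bw_0\sim_bw_1\quad\text{and}\quad w_1\sim_iw_2\ \text{ for all }i.$$
This is an extension, and no point of $w_0,w_1,w_2$ lies in $N$. Let $\mathcal B$ be the family of sets $R$ such that
$$(w_0,j)\in R\iff w_j\in R\qquad(j=1,2).$$

This family is closed under Boolean operations. It is closed under $\mathsf K_b$ because the four points lie in one $b$-class. For $i\ne b$, they form two $i$-classes, and a member of $\mathcal B$ contains one of these exactly when it contains the other. So $\mathcal B$ is closed under every $\mathsf K_i$.

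Let $p$ have truth set $R\in\mathcal B$. Suppose first that $R$ contains exactly one point of $w_0$. Then $\partial$ holds exactly at the two points of $w_0$, and Lemma 7 applies. Formula $Base$ agrees with $p$ on $w_0$, so $\partial[Base]$ has the same truth set as $\partial$. Hence $Firm$ is true everywhere and $R$ is revealing. By Lemma 8, its images under $\Omega_{u,v}$ belong to $\mathcal B$.

Otherwise, $\mathsf C_ap$ is true everywhere. Then $\partial$, $Ball$, and all $L_t$ and $F_j$ are false everywhere. So $Base$ has truth set $R$, and the remaining modalities in $\Omega_{u,v}$ are constant. Thus $\mathcal B$ is $\Omega_{u,v}$-closed.

Finally, let all variables have truth set $\{(w_0,1),w_1\}\in\mathcal B$. Then $\mathsf C_ap$ is false at $(w_0,1)$ and true at $w_1$, so its truth set is not in $\mathcal B$. Apply Lemma 1. ∎

## Undecidability

Definition 2 translates into first-order logic over points, using a relation for belonging to the same state. Equivalence of formulae is therefore recursively enumerable. So are definability and expressive completeness, the latter because it amounts to definability of $\mu p$ for the finitely many primitive operators $\mu$.

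**Theorem 2.** *Suppose that there are at least two agents, and fix a non-Boolean formula $\tau$. For a given finite set $\Omega$ of modalities, both of the following questions are $\Sigma^0_1$-complete, and thus undecidable:*

1. *Is $\tau$ definable through $\Omega$?*
2. *Is $\Omega$ expressively complete?*

*If $\tau$ contains no operator $\mathsf C_i$, then the first question remains $\Sigma^0_1$-complete for sets $\Omega$ that contain none either.*

*Proof.* Use the border seed. Let $d$ be the nesting depth of primitive operators in $\tau$, and let $\mathcal T$ contain all primitive operators. If $u\approx v$, then $\Omega_{u,v}$ is expressively complete by Lemma 6. If $u\not\approx v$, then it does not define $\tau$ by Lemma 10. This reduces the word problem to both questions. For the last claim, take $\mathcal T=\{\mathsf K_i\mid i\in\mathcal A\}$. ∎

**Theorem 3.** *With at least two agents, it is $\Sigma^0_1$-complete to determine, given a finite set $\Omega$ of modalities, whether $\mathsf C_ap$ is definable through $\Omega\cup\{\mathsf K_ip\mid i\in\mathcal A\}$.*

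*Proof.* Combine Lemmas 6 and 11. ∎

**Theorem 4.** *With at least two agents, there is a finite set of modalities, built from knowledge operators alone, whose definable modalities form a $\Sigma^0_1$-complete set.*

*Proof.* Take $\Omega_0$ for the border seed, $d=1$, and $\mathcal T=\{\mathsf K_i\mid i\in\mathcal A\}$. If $u\approx v$, then $\mathsf K_ap\wedge Lock_{u,v}$ is definable through $\Omega_0$ by Lemma 6.

If $u\not\approx v$, take the skeleton itself and let $Z$ consist of the tail edges numbered 4 or higher. Let all variables be false at edge 3 of the $goal$-tail and true elsewhere. By Lemmas 9 and 8, $Lock_{u,v}$ is true everywhere. Edges 3 and 4 of this tail share an $a$-vertex, so $\mathsf K_ap$ is false at edge 4 and true at edge 5. By Lemmas 9 and 1, neither $\mathsf K_ap$ nor $\mathsf K_ap\wedge Lock_{u,v}$ is definable through $\Omega_{u,v}\supseteq\Omega_0$. ∎

**Theorem 5.** *With at least two agents, for each non-Boolean formula $\tau$ there is a finite set $\Omega$ of modalities such that $\tau$ is not definable through $\Omega$, although in every finite model $\tau$ has the same truth set as some formula in $\Phi(\Omega)$.*

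*Proof.* Call $\Omega$ *finitely refuted* if, in some finite model, the truth set of $\tau$ lies outside the least $\Omega$-closed family containing the truth sets of its variables. The finitely refuted sets can be recursively enumerated, and none of them defines $\tau$. By Theorem 2, the sets that do not define $\tau$ cannot be recursively enumerated. Hence one of them is not finitely refuted. ∎

For such $\Omega$, no two points of finite models can agree on $\Phi(\Omega)$ and disagree on $\tau$, since the disjoint union of the two models is finite.

The last theorem concerns ordinary modal languages, whose primitive operators are $\mathsf K_1,\dots,\mathsf K_n$. Equivalence now means provable equivalence in a given normal logic. Recall that KTB is the logic of reflexive symmetric Kripke frames.

**Theorem 6.** *Let $\Lambda$ be a normal modal logic such that either $n\ge2$ and $\Lambda\subseteq\mathrm{S5}_n$, or $n=1$ and $\Lambda\subseteq\mathrm{KTB}$. Then expressive completeness of finite sets of modalities is undecidable in $\Lambda$. Moreover, definability through some fixed finite set of modalities is undecidable in $\Lambda$.*

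*Proof.* Use the parameters of Theorem 4. With the border seed, the proofs of Lemmas 3 through 6 use no property of the accessibility relations, provided that "within distance $k$ of $x$" is read as "reachable from $x$ in at most $k$ steps". So if $u\approx v$, the definitions in Lemma 6 hold in all Kripke models and are provable in $\Lambda$.

Suppose that $u\not\approx v$. For $n\ge2$, the model in the proof of Theorem 4 is a Kripke model of $\mathrm{S5}_n$, and hence of $\Lambda$. For $n=1$, take the same points and valuation, and let the only operator $\mathsf K_a$ range over all neighbors. This gives a model of KTB in which $\Diamond$ has the same meaning as before. The proofs of Lemmas 7 through 9 apply unchanged, and $\mathsf K_ap$ still separates edges 4 and 5.

In both cases, $\Omega_{u,v}$ is expressively complete in $\Lambda$ exactly when $u\approx v$. Likewise, $\mathsf K_ap\wedge Lock_{u,v}$ is definable through $\Omega_0$ exactly when $u\approx v$. ∎

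The theorem covers K, KD, KT, KB, and KTB, as well as $\mathrm K_n$, $\mathrm{S4}_n$, $\mathrm{KD45}_n$, and $\mathrm{S5}_n$ for $n\ge2$. Adding $\neg$ and $\to$ to the sets of modalities shows that the containment problem is undecidable for all these logics.

## Conclusion

This paper makes three contributions. First, it locates the boundary of decidability for definability in the logic of comprehension and knowledge: the problem is decidable for one agent, and it is undecidable for two, whichever non-Boolean target is fixed. Second, it shows that finite models, the usual tool for proving undefinability, do not always suffice with two agents. Third, it proves undecidability of expressive completeness for the basic modal logic and for the standard multi-agent logics of knowledge and belief.

Two questions remain outside the reach of the construction. It uses several unary modalities, and I do not know whether a single one suffices. It also relies on distances in a model, which collapse under one transitive relation, so it does not address expressive completeness in single-agent S4.

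## References

Bezhanishvili, N.; ten Cate, B.; Ganguly, A.; and Meier, A. 2026. Modal fragments. arXiv:2603.05055.

Ding, Y.; and Yang, Y. 2026. A general theory of propositional modal bundled modalities. arXiv:2603.26268.

Fan, J.; Wang, Y.; and van Ditmarsch, H. 2015. Contingency and knowing whether. *The Review of Symbolic Logic* 8(1):75–107.

Frucht, R. 1939. Herstellung von Graphen mit vorgegebener abstrakter Gruppe. *Compositio Mathematica* 6:239–250.

Knight, S.; Naumov, P.; Shi, Q.; and Suntharraj, V. 2022. Truth set algebra: A new way to prove undefinability. arXiv:2208.04422.

Kracht, M. 1999. *Tools and Techniques in Modal Logic*. Elsevier.

Markov, A. A. 1947. On the impossibility of certain algorithms in the theory of associative systems. *Doklady Akademii Nauk SSSR* 55.

Naumov, P.; and Ros, K. 2021. Comprehension and knowledge. In *Proceedings of AAAI-21*. arXiv:2012.06561.

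Pawlowski, P. 2026. Unification for modal logic K is undecidable. A short note. arXiv:2612.01898.

Post, E. L. 1941. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

Post, E. L. 1947. Recursive unsolvability of a problem of Thue. *The Journal of Symbolic Logic* 12(1):1–11.

Rice, H. G. 1953. Classes of recursively enumerable sets and their decision problems. *Transactions of the American Mathematical Society* 74(2):358–366.
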